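# Tight Communication, Sample and Cut Complexity of Composite Decentralized Bilevel Optimization with a Lower-Level Solver

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bilevel problems over a network, with nonconvex losses and convex nonsmooth regularizers at both levels. The SPAM guarantee for these problems concerns a frozen polytope, assumes bounded dual variables, and contains a bias term. We propose an **AG**gregated **CUT** method (AGCUT) whose guarantee has none of these restrictions.

Suppose an accurate global lower-level solver is available, whose internal cost is not counted. Under smoothness, bounded variance and a Lipschitz coupling condition, AGCUT finds a weak $\epsilon$-KKT point with global lower-level gap at most $\tau$ and controlled upper-level value. On a graph of diameter $D$, it uses $O(\tau^{-3}\epsilon^{-4})$ solver calls and $O(D\tau^{-3}\epsilon^{-4})$ communication rounds. Its expected upper-level sample cost does not depend on $\tau$.

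For small $\epsilon$ and $\tau$, we prove matching lower bounds for randomized algorithms with dimension-independent query budgets. They cover solver calls, communication on every graph, and lower-level samples when the noise dominates.

## 1 Introduction

Meta-learning and hyperparameter optimization lead to bilevel problems whose data are often spread over many devices. Sparsity penalties and constraints add nonsmooth terms at both levels. With $N\ge2$ agents on a connected graph of diameter $D$, the composite decentralized bilevel optimization (CDBO) problem is

$$
\min_{x\in\mathbb R^n,\,y\in\mathbb R^m} F(x,y)=G(x,y)+R(x)\quad\text{s.t.}\quad y\in\arg\min_\theta f(x,\theta)=g(x,\theta)+r(\theta). \tag{1}
$$

The upper-level (UL) loss $G=\frac1N\sum_iG_i$ and the lower-level (LL) loss $g=\frac1N\sum_ig_i$ are smooth and possibly nonconvex. Only agent $i$ can sample gradients of $G_i$ and $g_i$. The regularizers $R,r$ are convex and shared.

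SPAM [Anonymous, 2023] replaces the LL problem by a constraint $h\le\tau$ and approximates that constraint by cutting planes. Its Theorem 1 bounds a squared stationarity measure by $O(1/T)+C_{bias}$. That result has four limitations:

- The bias does not vanish as $T$ grows.
- The dual variables are assumed to be bounded.
- The cuts are frozen after a fixed time, so the constraint $h\le\tau$ is not controlled.
- Validity of the cuts relies on convexity of $h$, which forces the estimated LL response to be affine (Section 3).

**Major Contributions.** We remove these limitations and determine the cost of doing so. Throughout, $\epsilon$ bounds a norm, whereas the $\epsilon$ of SPAM bounds a squared norm.

1. Theorem 1 gives a convergence bound with no error floor beyond the accuracy of the cuts. It needs no dual bound, constraint qualification or heterogeneity bound. It covers the convex residual of SPAM, a proximal stationarity gap and, given a global LL solver, the true LL optimality gap.
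2. For the true gap, Corollary 1 bounds the solver calls, rounds and samples used outside the solver. Both sample bounds have linear speedup in $N$ when the noise dominates.
3. Theorem 2 proves matching dimension-free lower bounds, jointly in $\epsilon$ and $\tau$, for solver calls, rounds and noise-dominated LL samples. They hold for any multiplier and any prescribed finite bounds on cut slack and UL value.

## 2 Related Works

**Bilevel optimization.** The value-function reformulation is classical [Ye and Zhu, 1995]. For convex lower levels, Lu and Mei [2024] find weak KKT points by penalization, and our solution concept follows theirs in spirit. For nonconvex lower levels, Gao et al. [2023] and R. Liu et al. [2024] developed a Moreau-envelope gap, which encodes LL stationarity. Alcantara et al. [2026] obtain full KKT points for this gap in $\tilde O(\epsilon^{-3})$ deterministic steps, at a fixed relaxation level and under a constraint qualification. Yang et al. [2026] use global LL solves to study stationarity of Lipschitz, definable hyperobjectives, with dimension-dependent bounds.

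**Decentralized methods.** SUN-DSBO [Ma et al., 2026] attains the rate $O(1/\sqrt{NT})$ for the squared gradient of a Moreau-gap penalty with smooth objectives. Argus [Y. Liu et al., 2025] uses the residual of SPAM on asynchronous, time-varying networks, which we do not consider. Neither result certifies global optimality for a general nonconvex LL problem. Xin et al. [2021] treat single-level composite problems.

**Polyhedral approximation.** Generating constraints from inner solutions goes back to Blankenship and Falk [1976], and Jiao et al. [2023] use cutting planes for distributed bilevel problems. Our upper bound combines known tools:

- dual averaging [Xiao, 2010];
- single-cut and weakly convex bundle methods [Liang et al., 2022, 2023];
- inexact oracles [Devolder et al., 2014];
- gradient reuse [Lan, 2016], with random refreshes as in Li et al. [2021].

In the centralized case, applying Davis and Drusvyatskiy [2019] or Jin et al. [2020] to a penalty function gives the same exponents for solver calls, under a Moreau-envelope criterion.

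The main new ingredient is the lower bound. The closest results are the $\epsilon^{-4}$ bounds for weakly convex minimization of Li and Pan [2026] and K. Liu [2026]. Kornowski [2026] uses a related block construction. These results do not cover our model, where an algorithm chooses its multiplier, may use loose cuts, and can evaluate old cuts anywhere without calling the solver. We borrow offset maxima from Nemirovski [1994], gated chains from Carmon et al. [2020], and rarely informative gradients from Arjevani et al. [2023]. Splitting a chain between distant agents follows Arjevani and Shamir [2015] and Scaman et al. [2017].

## 3 The AGCUT Algorithm

**Problem formulation.** Write $z=(x,y)$ and $Z=\operatorname{dom}R\times\operatorname{dom}r$. We consider

$$
\min_{z\in Z}F(z)\quad\text{s.t.}\quad h(z)\le\tau,\qquad h(z)=h_0(z)+r(y)\ge0 . \tag{2}
$$

A *cut* is a member $\kappa$ of a specified family of smooth minorants of $h_0$. Each cut gives a valid inequality $\kappa(z)+r(y)\le\tau$. A *cut oracle* takes a point and returns a cut that is nearly tight there.

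**LL estimation and cuts.** We use three residuals.

**(A) Global gap.** Let $v(x)=\min_\theta f(x,\theta)$ and $h=f-v$. For $\tau=0$, problem (2) is exactly (1). The cuts are

$$
\kappa_\theta(z)=g(x,y)-f(x,\theta),\qquad\theta\in\operatorname{dom}r .
$$

The oracle is an LL solver that returns an approximate global minimizer of $f(x,\cdot)$.

**(B) Proximal gap.** Let $\nabla g$ be $\ell_g$-Lipschitz, and put $u(z,\theta)=f(x,\theta)+\ell_g\|\theta-y\|^2$. Set $h(z)=f(z)-\min_\theta u(z,\theta)$, with cuts $g(z)-u(z,\theta)$. This gap vanishes exactly at LL stationary points. Its oracle solves only a strongly convex problem.

**(C) The residual of SPAM.** Let $h=\|y-\phi(x)\|_1+\lambda_1\|y-\phi(x)\|^2$, where $\phi$ estimates the LL response. Assume, as SPAM does, that $h$ is convex. The cuts are tangent planes. The LL regularizer is already inside $\phi$, so $r$ is read as $0$ in (2).

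Case (C) is narrow. The zero set of $h$ is the graph of $\phi$, and this graph is convex only if $\phi$ is affine. In particular, soft-thresholding does not generally give a convex $h$. Cases (A) and (B) have no such restriction.

**Algorithm design.** Agents compute exact averages along a breadth-first spanning tree, in at most $2D$ rounds of neighbor communication. One agent calls the oracle and draws the shared random numbers, and the results are passed along the tree. All agents therefore hold identical iterates, so the consensus error is zero. Under SPAM's mixing assumption, $D=O(\log N/\sqrt{1-\rho})$ by the Chebyshev argument of Chung et al. [1994].

Fix a multiplier $\lambda>0$, and let $\psi=R+\lambda r$ on $Z$ and $\psi=+\infty$ elsewhere. With the constants $L,\ell$ of Section 4, set

$$
\beta=4(3L+\lambda\ell),\qquad \eta_j=\frac{j}{\beta(J+j)} .
$$

**Updating cutting planes.** Every cycle generates $J$ new cuts. The update uses only the running mean of their slopes, that is, one aggregated plane. The UL gradient is refreshed only occasionally.

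> **Algorithm 1 (AGCUT).** Input: $z_0\in Z$, $\lambda$, $T$, $J$, and batch sizes $n_G,n_g$.
>
> Set $c_0=z_0$. Let $d_0$ estimate $\nabla G(c_0)$ from $n_G$ samples per agent.
>
> For $t=0,\dots,T-1$:
>
> 1. Set $w_1=z_t$. For $j=1,\dots,J$, obtain a cut $\kappa_j$ at $w_j$, average $n_g$ estimates per agent into an estimate $s_j$ of $\nabla\kappa_j(z_t)$, and set
> $$w_{j+1}=\operatorname{prox}_{\eta_j\psi}\Big(z_t-\eta_j\Big[d_t+3L(z_t-c_t)+\frac\lambda j\sum_{i\le j}s_i\Big]\Big).$$
> 2. Set $\hat z_t=w_{J+1}$. Draw $z_{t+1}$ uniformly from $w_2,\dots,w_{J+1}$.
> 3. With probability $L/\beta$, set $c_{t+1}=z_{t+1}$ and draw a new estimate $d_{t+1}$ there. Otherwise keep $c_t,d_t$.
>
> Output $\hat z=\hat z_t$ for a uniformly random $t$, with the cuts of that cycle and weights $1/J$.

## 4 Discussion

**Definition 1** *(Residuals).* For $z\in Z$, a multiplier $\lambda\ge0$, and a convex combination $\bar\kappa$ of cuts, let

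$$
\mathcal G=\operatorname{dist}\big(0,\nabla G(z)+\lambda\nabla\bar\kappa(z)+\partial\psi(z)\big),\qquad \mathcal S=\lambda\big(h_0(z)-\bar\kappa(z)\big)\ge0 .
$$

The residual $\mathcal G$ dominates the norm of the corresponding proximal gradient mapping. The slack $\mathcal S$ measures how far the cuts are from tight.

**Definition 2** *(Solution).* A point $z$ is an $(\epsilon,\tau,\Gamma)$-solution if, for some $\lambda$ and $\bar\kappa$,

$$
\mathcal G\le\epsilon,\qquad h(z)\le\tau,\qquad \mathcal S\le\Gamma,\qquad F(z)\le F(z_0)+\Gamma .
$$

This is a weak KKT condition: complementarity refers to the attained level $h(z)\le\tau$, not to $\tau$ itself. The last inequality excludes points with arbitrarily poor UL value, and our lower bound uses it.

**Assumption 1.** The functions $R,r$ are proper, closed and convex, with computable proximal maps. The gradient $\nabla G$ is $L$-Lipschitz on $Z$, with $L>0$, and $F(z_0)-\inf_ZF\le\Delta$. Agents draw independent unbiased estimates of $\nabla G_i$ with variance at most $\sigma_G^2$.

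**Assumption 2.** Cuts have $\ell$-Lipschitz gradients on $Z$. The cut returned at $w$ satisfies

$$
0\le h_0(z)-\kappa(z)\le e+M\|z-w\|+\tfrac\ell2\|z-w\|^2\qquad\text{for all }z\in Z, \tag{3}
$$

where $e\ge0$ has conditional mean at most $\delta$. Given the past and $\kappa$, agents draw independent estimates of variance at most $\sigma^2$ whose means average to $\nabla\kappa(z)$.

**Proposition 1.** In cases (A) and (B), suppose that $\nabla g$ is $\ell_g$-Lipschitz on $Z$, that LL samples are unbiased with variance at most $\sigma_g^2$, and that the solver has expected objective error at most $\delta_0$. Assumption 2 holds as follows.

- In (A), if $\|\nabla_xg(x,\theta)-\nabla_xg(x,\theta')\|\le M$ on $Z$, it holds with $\ell=2\ell_g$, $\delta=\delta_0$ and $\sigma^2=2\sigma_g^2$.
- In (B), it holds with $M=0$, $\ell=18\ell_g$, $\delta=2\delta_0$ and $\sigma^2=2\sigma_g^2$.
- In (C), write $y-\phi(x)=Az-a$. With exact tangent planes, it holds with $M=2\sqrt m\|A\|$, $\ell=2\lambda_1\|A\|^2$ and $\delta=\sigma=0$.

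**Theorem 1** *(Convergence of AGCUT).* Let Assumptions 1 and 2 hold, and let $T\ge\beta/L$. Put

$$
\mathcal E=\lambda\delta+\frac{2\lambda^2}{\beta J}\Big(M^2+\frac{\sigma^2}{Nn_g}\Big)+\frac{\sigma_G^2}{\beta Nn_G},\qquad \Xi=\frac{\Delta+\lambda h(z_0)}T+\mathcal E .
$$

Then the output satisfies

$$
\mathbb E\,\mathcal G^2\le80\beta\,\Xi,\qquad \mathbb E\,\mathcal S\le2\Xi+\lambda M\sqrt{5\Xi/\beta}, \tag{4}
$$

$$
\mathbb E[F(\hat z)+\lambda h(\hat z)]\le F(z_0)+\lambda h(z_0)+T\mathcal E+\mathbb E\,\mathcal S . \tag{5}
$$

Now let $\mathcal P$ be the class of instances of (A) that satisfy Assumption 1 and the hypotheses of Proposition 1, with $\ell=2\ell_g$ and $h(z_0)=0$. For a small universal constant $c_*\le1$, consider the range

$$
0<\tau\le\min\{M^2/\ell,\ \ell\Delta/L\},\qquad 0<\epsilon\le c_*\min\{\ell\Delta/M,\ \sqrt{L\Delta}\}, \tag{6}
$$

and define

$$
Q=\frac{\ell M^2\Delta^4}{\tau^3\epsilon^4}.
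$$

**Corollary 1** *(The original problem).* On $\mathcal P$ and in the range (6), a solver accuracy $\delta=\Theta(\tau^2\epsilon^2/(\ell\Delta^2))$ suffices for the following. With probability at least $0.7$, AGCUT returns an $(\epsilon,\tau,30\Delta)$-solution that also has $\mathcal S\le M\epsilon/\ell$. Its costs, excluding work inside the solver, are:

| Resource | Cost |
|---|---|
| Solver calls | $O(Q)$ |
| Communication rounds | $O(DQ)$ |
| LL samples, all agents together | $O\big(Q(N+\sigma_g^2/M^2)\big)$ |
| Expected UL samples, all agents together | $O\big(L\Delta\epsilon^{-2}(N+\sigma_G^2\epsilon^{-2})\big)$ |

**Corollary 2** *(The setting of SPAM).* In case (C), suppose that Assumption 1 holds and $\|\nabla_yG\|_\infty\le\Lambda$ with $\Lambda>0$. Take $\lambda=2\Lambda$, and treat the problem constants as fixed. For small $\epsilon$, AGCUT attains $\mathcal G,\mathcal S,h(\hat z)=O(\epsilon)$ with probability at least $0.7$. It uses $O(\epsilon^{-2})$ cycles, $O(\epsilon^{-4})$ cuts and $O(\epsilon^{-2}+\sigma_G^2/(N\epsilon^4))$ samples per agent.

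For the lower bounds, algorithms may be randomized, with shared randomness. Between rounds, each agent may query at points of $Z$:

- exact values of its own functions;
- its exact UL gradient;
- its LL gradient, with a fresh sample for each query;
- an exact global solver for $f$, which returns a minimizer to the caller.

Messages may have any size. The total number of queries is bounded by an arbitrary finite number $Q_{\max}$ that does not depend on the dimension.

**Theorem 2** *(Lower bounds).* There is a universal $c>0$ with the following property. Fix parameters in the range (6), any $0<\Gamma<\infty$, and any connected graph. Suppose an algorithm returns an $(\epsilon,\tau,\Gamma)$-solution with probability at least $1/2$ on every instance of $\mathcal P$. Then, in the worst case, it needs

- **(a)** at least $cQ$ solver calls, even with exact gradients;
- **(b)** at least $cQ\max\{1,\sigma_g^2/M^2\}$ LL samples, even with identical agents;
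- **(c)** at least $cDQ$ communication rounds, even with exact gradients.

Thus the solver and communication costs in Corollary 1 are optimal up to constants, and so is the LL sample cost when $\sigma_g^2\ge NM^2$. The leading UL cost $L\Delta\sigma_G^2/\epsilon^4$ has the order that Arjevani et al. [2023] proved necessary for making $\mathbb E\|\nabla G\|\le\epsilon$ without any lower level.

By (c), at a fixed $\tau$ no dimension-free bound on the squared residual can decay like the reciprocal of the number of rounds. The $O(1/T)$ term of SPAM therefore cannot carry over from its frozen polytope to Definition 2 for problem (1).

The class $\mathcal P$ requires smoothness only of the averages $G$ and $g$. Suppose two groups of at least $N/4$ agents lie at distance $D'$. Then the proof of (c) gives $cD'Q$ rounds with every $\nabla g_i$ being $4\ell_g$-Lipschitz. On large paths, rings and grids, $D'=\Omega(D)$.

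## 5 Conclusion

Refreshing and aggregating cuts removes the bias, the dual bound and the frozen polytope from the SPAM guarantee. Given a global LL solver, it reaches weak KKT points of the original nonconvex problem at optimal dimension-free solver and communication cost. We do not bound the cost of global LL solves, and we do not obtain complementarity at a prescribed level.

## References

- J. H. Alcantara, M. Inoue, A. Takeda. Improved KKT complexity for first-order bilevel optimization under weak lower-level convexity. arXiv:2609.39736, 2026.
- Anonymous. A stochastic polyhedral approximation method for composite decentralized bilevel optimization. NeurIPS submission, 2023.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
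- J. Blankenship, J. Falk. Infinitely constrained optimization problems. *J. Optim. Theory Appl.*, 1976.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- F. Chung, V. Faber, T. Manteuffel. An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. *SIAM J. Discrete Math.*, 1994.
- D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.
- O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 2014.
- L. Gao, J. Ye, H. Yin, S. Zeng, J. Zhang. Moreau envelope based difference-of-weakly-convex reformulation and algorithm for bilevel programs. arXiv:2306.16761, 2023.
- Y. Jiao, K. Yang, T. Wu, D. Song, C. Jian. Asynchronous distributed bilevel optimization. *ICLR*, 2023.
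- C. Jin, P. Netrapalli, M. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? *ICML*, 2020.
- G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.
- G. Lan. Gradient sliding for composite optimization. *Math. Program.*, 2016.
- J. Li, S. Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246, 2026.
- Z. Li, H. Bao, X. Zhang, P. Richtárik. PAGE: a simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.
- J. Liang, V. Guigues, R. Monteiro. A single cut proximal bundle method for stochastic convex composite optimization. arXiv:2207.09024, 2022.
- J. Liang, R. Monteiro, H. Zhang. Proximal bundle methods for hybrid weakly convex composite optimization problems. arXiv:2303.14896, 2023.
- K. Liu. Randomized parallel complexity of weakly convex optimization. arXiv:2611.07675, 2026.
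- R. Liu, Z. Liu, W. Yao, S. Zeng, J. Zhang. Moreau envelope for nonconvex bi-level optimization: a single-loop and Hessian-free solution strategy. *ICML*, 2024.
- Y. Liu, K. Yang, Y. Zhu, K. Yang, H. Zhao. Argus: federated non-convex bilevel learning over 6G space-air-ground integrated network. arXiv:2505.09106, 2025.
- Z. Lu, S. Mei. First-order penalty methods for bilevel optimization. *SIAM J. Optim.*, 2024.
- Y. Ma, X. Wang, W. Yao, J. Zhang. SUN-DSBO: a structured unified framework for nonconvex decentralized stochastic bilevel optimization. arXiv:2601.22682, 2026.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.
- K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.
- L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *JMLR*, 2010.
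- R. Xin, S. Das, U. Khan, S. Kar. A stochastic proximal gradient framework for decentralized non-convex composite optimization. arXiv:2110.01594, 2021.
- Z. Yang, R. Jiang, M.-C. Yue. Clarke stationarity for optimistic and pessimistic bilevel optimization with nonunique lower solutions. arXiv:2612.13051, 2026.
- J. Ye, D. Zhu. Optimality conditions for bilevel programming problems. *Optimization*, 1995.

## Appendix A: Proof of Proposition 1

In (A) and (B), an agent estimates its part of $\nabla\kappa_\theta(z)$ from two independent samples, one at $(x,y)$ and one at $(x,\theta)$. The variance is at most $2\sigma_g^2$. The cut gradients are $2\ell_g$-Lipschitz in (A) and $4\ell_g$-Lipschitz in (B). Let $e_0$ be the solver's objective error at $w$.

**(A)** The slack is $\sup_{\theta'}[f(x,\theta)-f(x,\theta')]$. It is $M$-Lipschitz in $x$ and equals $e_0$ at $w$. This gives (3).

**(B)** The function $u(w,\cdot)$ is $\ell_g$-strongly convex; let $\theta^*$ be its minimizer. Also, $\nabla_zu$ is $3\ell_g$-Lipschitz in $\theta$. Hence, for every $\theta'$,

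$$
u(z,\theta)-u(z,\theta')\le e_0-\tfrac{\ell_g}2\|\theta'-\theta^*\|^2+3\ell_g\big(\|\theta-\theta^*\|+\|\theta'-\theta^*\|\big)\|z-w\| .
$$

By Young's inequality and $\frac{\ell_g}2\|\theta-\theta^*\|^2\le e_0$, the right side is at most $2e_0+9\ell_g\|z-w\|^2$. Take the supremum over $\theta'$.

**(C)** The $\ell_1$ term is $\sqrt m\|A\|$-Lipschitz, so its linearization error is at most $2\sqrt m\|A\|\|z-w\|$. The error of the quadratic term is at most $\lambda_1\|A\|^2\|z-w\|^2$. ∎

## Appendix B: Proofs of the upper bounds

Let $H=F+\lambda h=G+\lambda h_0+\psi$. Define

$$
\tilde G_t(z)=G(c_t)+\langle d_t,z-c_t\rangle+\tfrac{3L}2\|z-c_t\|^2,\qquad \tilde H_t=\tilde G_t+\lambda h_0+\psi .
$$

Put $\zeta_t=d_t-\nabla G(c_t)$, $\nu^2=\sigma_G^2/(Nn_G)$ and $\mathcal E_0=\mathcal E-\nu^2/\beta$. The refresh coins are independent of the samples, so $\mathbb E\|\zeta_t\|^2\le\nu^2$. Smoothness and Young's inequality give

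$$
\tilde H_t(z)\ge H(z)+\tfrac L2\|z-c_t\|^2-\|\zeta_t\|^2/(2L). \tag{7}
$$

Within cycle $t$, write $z=z_t$, $\xi_j=s_j-\nabla\kappa_j(z)$, $\bar\xi=\frac1J\sum_j\xi_j$ and $\bar\kappa=\frac1J\sum_j\kappa_j$. The $\xi_j$ are martingale differences, so $\mathbb E\|\bar\xi\|^2\le\sigma^2/(Nn_gJ)$. Let

$$
Y_t=\|\hat z_t-z\|^2+\frac1{4J}\sum_{j=1}^J\|w_{j+1}-z\|^2 .
$$

**Lemma 1.** Conditionally on the history before cycle $t$,

$$
\mathbb E[\tilde H_t(z_{t+1})+\beta Y_t]\le\tilde H_t(z_t)+\mathcal E_0,\qquad \mathbb E[(\tilde G_t+\lambda\bar\kappa+\psi)(\hat z_t)]\le\tilde H_t(z_t)+\mathcal E_0 .
$$

*Proof.* Define

$$
m_j(w)=\tilde G_t(z)+\lambda\kappa_j(z)+\langle\nabla\tilde G_t(z)+\lambda s_j,w-z\rangle+\psi(w)+\tfrac\beta2\|w-z\|^2,
$$

$$
V_j(w)=\tfrac{\beta J}2\|w-z\|^2+\sum_{i\le j}m_i(w).
$$

For $0\le j\le J$, the function $V_j$ is $\beta(J+j)$-strongly convex and is minimized at $w_{j+1}$. Since $\tilde G_t+\lambda\kappa_j$ has a $\beta/4$-Lipschitz gradient,

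$$
m_j(w)\ge(\tilde G_t+\lambda\kappa_j+\psi)(w)+\lambda\langle\xi_j,w-z\rangle+\tfrac\beta4\|w-z\|^2. \tag{8}
$$

Let $a_j=\|w_{j+1}-w_j\|$. Use strong convexity of $V_{j-1}$, then (8), (3) and $\lambda\ell\le\beta/4$:

$$
\begin{aligned}
V_j(w_{j+1})-V_{j-1}(w_j)&\ge\tfrac{\beta J}2a_j^2+m_j(w_{j+1})\\
&\ge\tilde H_t(w_{j+1})+\tfrac\beta4\|w_{j+1}-z\|^2+\lambda\langle\xi_j,w_j-z\rangle-\lambda e_j\\
&\quad+\Big[\tfrac{\beta J}4a_j^2-\lambda(M+\|\xi_j\|)a_j\Big].
\end{aligned}
$$

The bracket is at least $-2\lambda^2(M^2+\|\xi_j\|^2)/(\beta J)$, and the inner product has mean zero. Moreover, $V_0(w_1)=0$ and

$$
V_J(\hat z_t)\le V_J(z)-\beta J\|\hat z_t-z\|^2\le J\tilde H_t(z)-\beta J\|\hat z_t-z\|^2. \tag{9}
$$

Summing over $j$, dividing by $J$ and taking expectations proves the first claim.

For the second claim, (8) gives

$$
V_J(\hat z_t)/J\ge(\tilde G_t+\lambda\bar\kappa+\psi)(\hat z_t)+\lambda\langle\bar\xi,\hat z_t-z\rangle+\tfrac\beta2\|\hat z_t-z\|^2 .
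$$

The last two terms sum to at least $-\lambda^2\|\bar\xi\|^2/(2\beta)$. Combine this with (9). ∎

**Proof of Theorem 1.** After a refresh, $\tilde H_{t+1}(z_{t+1})=H(z_{t+1})$. Otherwise $\tilde H_{t+1}=\tilde H_t$. In both cases, $\|z_{t+1}-c_{t+1}\|\le\|z_{t+1}-c_t\|$. A refresh has probability $L/\beta$, so Lemma 1 and (7) give

$$
\mathbb E\Big[\tilde H_{t+1}(z_{t+1})+\beta Y_t+\frac{L^2}{2\beta}\|z_{t+1}-c_{t+1}\|^2\Big]\le\mathbb E\tilde H_t(z_t)+\mathcal E_0+\frac{\nu^2}{2\beta}. \tag{10}
$$

We have $\tilde H_0(z_0)=H(z_0)$ and $\mathbb E\tilde H_T(z_T)\ge\inf F-\nu^2/(2L)$. Sum (10), using $z_0=c_0$ and $1/L\le T/\beta$. For a uniformly random $t$, this yields

$$
\mathbb E\Big[\beta Y_t+\frac{L^2}{2\beta}\|z_t-c_t\|^2\Big]\le\Xi. \tag{11}
$$

*Stationarity.* Optimality of $\hat z_t$ for $V_J$ gives

$$
0\in\nabla\tilde G_t(z_t)+\frac\lambda J\sum_js_j+2\beta(\hat z_t-z_t)+\partial\psi(\hat z_t).
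$$

Consequently,

$$
\mathcal G\le\tfrac94\beta\|\hat z_t-z_t\|+4L\|z_t-c_t\|+\|\zeta_t\|+\lambda\|\bar\xi\| .
$$

By Cauchy–Schwarz,

$$
\mathcal G^2\le40\big(\beta^2Y_t+\tfrac{L^2}2\|z_t-c_t\|^2+\|\zeta_t\|^2+\lambda^2\|\bar\xi\|^2\big).
$$

By (11), the expectation is at most $40(\beta\Xi+\beta\mathcal E)\le80\beta\Xi$.

*Slack.* Since $w_1=z_t$ and $(a+b)^2\le5(a^2+b^2/4)$, we have $\frac1J\sum_j\|\hat z_t-w_j\|^2\le5Y_t$. Then (3), (11) and Jensen's inequality give

$$
\mathbb E\,\mathcal S\le\lambda\delta+\lambda M\sqrt{5\Xi/\beta}+\tfrac58\Xi .
$$

Since $\lambda\delta\le\Xi$, this completes (4).

*Value.* By (7),

$$
H(\hat z_t)\le(\tilde G_t+\lambda\bar\kappa+\psi)(\hat z_t)+\mathcal S+\|\zeta_t\|^2/(2L).
$$

Apply the second claim of Lemma 1, iterate (10), and use $\nu^2/(2L)\le T\nu^2/(2\beta)$. This gives (5). ∎

**Proof of Corollary 1.** Take $\lambda=30\Delta/\tau$, so that $\beta=\Theta(\ell\Delta/\tau)$ by (6). For a large universal constant $C$, set $T=\lceil C\beta\Delta/\epsilon^2\rceil\ge\beta/L$ and

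$$
\delta=\frac\Delta{3\lambda T},\quad n_g=1+\Big\lfloor\frac{\sigma^2}{NM^2}\Big\rfloor,\quad J=\Big\lceil\frac{12\lambda^2M^2T}{\beta\Delta}\Big\rceil,\quad n_G=1+\Big\lfloor\frac{3\sigma_G^2T}{N\beta\Delta}\Big\rfloor .
$$

Then $\mathcal E\le\Delta/T$ and $\Xi\le2\epsilon^2/(C\beta)$. Also $\lambda/\beta\le1/(4\ell)$, and (6) gives $\epsilon^2/\beta\le M\epsilon/\ell\le\Delta$. For large $C$, Theorem 1 therefore yields

$$
\mathbb E\,\mathcal G^2\le\frac{\epsilon^2}{10},\qquad \mathbb E\,\mathcal S\le\frac{M\epsilon}{10\ell},\qquad \mathbb E[F(\hat z)-\inf F+\lambda h(\hat z)]\le3\Delta .
$$

Three applications of Markov's inequality give the guarantee.

The method makes $TJ=O(Q)$ solver calls. Each is followed by $O(D)$ rounds and $2Nn_g$ LL samples. The expected number of UL batches is $1+TL/\beta=O(L\Delta/\epsilon^2)$, and each contains $Nn_G$ samples. ∎

**Proof of Corollary 2.** Take $T,J=\Theta(\epsilon^{-2})$ and $n_G=\Theta(1+\sigma_G^2/(N\epsilon^2))$. By (4) and Markov's inequality, $\mathcal G,\mathcal S=O(\epsilon)$ with probability at least $0.7$.

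The cut $\bar\kappa$ is affine. It equals $h(\hat z)-\mathcal S/\lambda$ at $\hat z$ and is nonpositive at $(\hat x,\phi(\hat x))$. Thus

$$
\lambda h(\hat z)-\mathcal S\le\langle\lambda\nabla_y\bar\kappa,\hat y-\phi(\hat x)\rangle\le(\Lambda+\mathcal G)\|\hat y-\phi(\hat x)\|_1\le(\Lambda+\mathcal G)h(\hat z).
$$

Hence $h(\hat z)\le2\mathcal S/\Lambda$ whenever $\mathcal G\le\Lambda/2$. ∎

## Appendix C: Proof of Theorem 2

We construct smooth pieces that must be discovered in order, and whose gradients cannot cancel until the last block is reached. We then hide each piece in its own LL basin. Auxiliary notation is local to this appendix.

### C.1 The pieces

Fix integers $1\le K\le b$, with $b$ divisible by 4. We use three scalar functions.

- $\chi$ is smooth and nondecreasing, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$.
- $\omega$ is odd, with $\omega'(t)=\min\{1,(\frac32-|t|)_+\}$. Thus $|\omega|\le1$, and $\omega(t)=t$ for $|t|\le\frac12$.
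- $\Phi(t)=t$ for $t\le0$, and $\Phi(t)=\omega(t)$ for $t\ge0$. It is concave and nondecreasing, satisfies $\min\{t,0\}\le\Phi(t)\le1$, and has $\Phi'=1$ on $(-\infty,\frac12]$.

Let $\xi$ have coordinates $u_{k,i}$ and $v_k$, for $k\in[K]$ and $i\in[b]$. Define

$$
\gamma_k=\chi\Big(\frac1b\sum_i\chi(\sqrt b\,u_{k,i})\Big),\qquad A_k=\frac1b\sum_i\Phi(\sqrt b\,u_{k,i}),\qquad B_k=v_k-(1-\gamma_k)\omega(v_k)+\gamma_k .
$$

The pieces are

$$
P_{k,i}=-\sqrt b\,u_{k,i}-\sum_{l<k}A_l-\sum_{l\ge k}B_l-k-\frac i{4b},\qquad P_\infty=-\sum_{l\le K}A_l-(K+1).
$$

We index pieces by $j$, regard $P_\infty$ as block $K+1$, and write $P_{\max}=\max_jP_j$.

**Lemma 2.** There is a universal $C_0\ge1$ such that:

1. Each $\nabla P_j$ is $C_0$-Lipschitz and has norm at most $C_0\sqrt b$.
2. $P_j(0)<0$, $P_{\max}\ge-3K$, and $\langle\nabla P_j(\xi),\xi\rangle\ge P_j(\xi)-C_0K$.
3. If $\gamma_K(\xi)<1$, then $\|\sum_j\Lambda_j\nabla P_j(\xi)\|\ge\frac1{2\sqrt2}\sum_j\Lambda_j$ for all $\Lambda_j\ge0$.

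*Proof.* (1) A function $\frac1b\sum_i\varphi(\sqrt b\,u_i)$ has gradient norm at most $\sup|\varphi'|$, and its gradient has Lipschitz constant at most that of $\varphi'$. Hence $A_k,\gamma_k,B_k$ have universally bounded and Lipschitz gradients. Each piece contains exactly one of $A_l,B_l$ for each $l$, and different blocks use disjoint coordinates. The gradient norm is therefore at most $\sqrt b+O(\sqrt K)$, and the Lipschitz constant is universal.

(2) All $A_k$ and $B_k$ vanish at $0$, and $P_\infty\ge-2K-1$. Concavity gives $A_k-\langle\nabla A_k,\xi\rangle\ge0$. Also,

$$
B_k-\langle\nabla B_k,\xi\rangle=\gamma_k-(1-\gamma_k)\big(\omega(v_k)-v_k\omega'(v_k)\big)-(1+\omega(v_k))\langle\nabla\gamma_k,\xi\rangle .
$$

This is universally bounded, because $t\omega'(t)$ and $t\chi'(t)$ are bounded. The linear term contributes zero to $\langle\nabla P_j,\xi\rangle-P_j$, and the constant term contributes a positive amount. Sum over the blocks.

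(3) The functions $A_k$ and $\gamma_k$ are nondecreasing in every coordinate. So is $B_k$, because its derivative in $v_k$ is $1-(1-\gamma_k)\omega'\ge0$ and its derivative in $\gamma_k$ is $1+\omega\ge0$. Thus all partial derivatives of all pieces are nonpositive.

Let $k$ be the first index with $\gamma_k<1$. Put $e=e_{v_{k-1}}+b^{-1/2}\sum_ie_{u_{k,i}}$, omitting the first term if $k=1$. There are three cases.

- A piece from an earlier block contains $-B_{k-1}$. Since $\gamma_{k-1}=1$, its $v_{k-1}$-derivative is $-1$.
- A piece from block $k$ has a linear term whose derivative along $e$ is $-1$.
- A piece from a later block contains $-A_k$. Since $\gamma_k<1$, more than $b/2$ indices satisfy $\sqrt b\,u_{k,i}<\frac12$. Hence $\langle\nabla A_k,e\rangle\ge\frac12$.

So $\langle\nabla P_j,e\rangle\le-\frac12$ for every $j$, while $\|e\|\le\sqrt2$. ∎

Put $Q_0=Kb/4$. Write a *state* $s\in\{0,\dots,Q_0-1\}$ as $s=(k-1)b/4+i-1$, with $1\le i\le b/4$. In state $s$:

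- the *current* piece is $(k,i)$;
- the *known* pieces are those of blocks $l<k$, together with $(k,i')$ for $i'<i$;
- the *known* coordinates are $u_{l,\cdot}$ and $v_l$ for $l<k$, together with $u_{k,i'}$ for $i'<i$.

**Lemma 3.** In state $s$, suppose every unknown coordinate has absolute value at most $1/(10b^{3/2})$. Then $\gamma_K=0$, and every maximizing piece is known or current. The gradient of a known piece is supported on known coordinates. The gradient of the current piece is supported on the known coordinates and $u_{k,i}$.

*Proof.* For $l\ge k$, fewer than $b/4$ coordinates of block $l$ are known, and $v_l$ is small. Thus $\gamma_l$ and $B_l$ vanish in a neighborhood of $\xi$. This proves the claims about $\gamma_K$ and the supports.

Let $\alpha=1/(10b)$. For $i'>i$, we have $P_{k,i'}-P_{k,i}\le2\alpha-1/(4b)<0$.

Next put $S=-\sum_{l<k}A_l$ and $w=\max_{i'}(-\sqrt b\,u_{k,i'})\ge-\alpha$. Some piece in block $k$ has value at least $S+w-k-\frac14$. Since $-A_k\le\max\{w,0\}\le w+\alpha$, every piece in a later block has value at most $S+w+(K+1)\alpha-k-1$. This is strictly smaller. ∎

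### C.2 The bilevel instance

Set

$$
\lambda_0=\frac\Delta{3\tau},\quad a=\frac{21\epsilon}{\lambda_0},\quad \mu=\frac{5C_0a}\ell,\quad K=\Big\lfloor\frac{\ell\tau}{64C_0^2a^2}\Big\rfloor,\quad b=4\Big\lfloor\frac{M^2}{64C_0^2a^2}\Big\rfloor .
$$

The range (6) implies $\ell\tau\le M^2$ and $\epsilon\le c_*\Delta\sqrt{\ell/\tau}$. For small $c_*$, it follows that

$$
2\le K\le b,\qquad Ka\mu\le\tau/2,\qquad Q_0=\Omega(Q).
$$

Let $U$ have one column in $\mathbb R^d$ for each coordinate of $\xi$. Let $O$ have one column $o_j\in\mathbb R^d$ for each piece. All entries are independent $\mathcal N(0,1/d)$. Let $\mathcal A$ be the event that all singular values of $U$ and $O$ lie in $[0.9,1.1]$. By the law of large numbers, $\Pr(\mathcal A)\to1$ as $d\to\infty$. We define the instance on $\mathcal A$.

The UL variable is $(x,q)\in\mathbb R^d\times\mathbb R$. The function $R$ is the indicator of the set

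$$
\|x\|\le\varrho_x:=\max\{\Gamma/\epsilon,\ 10\mu(C_0+3)K\},\qquad |q|\le\Delta/(4\epsilon).
$$

The function $r$ is the indicator of $\|y\|\le2\varrho_y$, where $\varrho_y$ is chosen below.

Let $\vartheta_j,\tilde\vartheta_j\in[0,1]$ be fixed smooth profiles of $\|y-\varrho_yo_j\|/\varrho_y$. The first equals $1$ near $0$ and vanishes from $\frac14$ on. The second equals $1$ up to $\frac14$ and vanishes from $\frac12$ on. On $\mathcal A$, supports with different $j$ are disjoint, lie in $\operatorname{dom}r$, and avoid $0$. Define

$$
\pi_j(x,q)=a\mu P_j(U^\top x/\mu)+\frac{4\epsilon q}{\lambda_0},
$$

$$
g=-\sum_j\vartheta_j(y)\pi_j(x,q),\qquad G=-4\epsilon q+(\Gamma+2\Delta)\sum_j\tilde\vartheta_j(y).
$$

By Lemma 2, $\nabla\pi_j$ is $\ell/4$-Lipschitz and $\|\nabla\pi_j\|\le1.1M/4+4a/21\le M/3$. The functions $\pi_j$ are bounded on $\operatorname{dom}R$ independently of $d$. The bumps have first derivatives $O(1/\varrho_y)$ and second derivatives $O(1/\varrho_y^2)$. We can therefore choose $\varrho_y$, independently of $d$, so that on $Z$ the gradient $\nabla g$ is $\ell/2$-Lipschitz, $\|\nabla g\|\le M/2$, and $\nabla G$ is $L$-Lipschitz.

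The LL optimal value is $-\pi^+$, where $\pi^+=\max\{0,\max_j\pi_j\}$. The solver returns $0$ if $\pi^+=0$. Otherwise it returns $\varrho_yo_j$ for the first maximizing $j$.

At $z_0=0$, we have $h(z_0)=0$ and $F(z_0)=0$, while $\inf F=-\Delta$. Thus the instance belongs to $\mathcal P$. We take $G_i=G$ throughout.

**Lemma 4.** A point with $\gamma_K(U^\top x/\mu)<1$ is not an $(\epsilon,\tau,\Gamma)$-solution.

*Proof.* Suppose it is one, with multiplier $\lambda$ and $\bar\kappa=\sum_ip_i\kappa_{\theta_i}$.

On the support of any $\vartheta_j$, we have $F\ge\Gamma+\Delta$. So $y$ lies outside these supports, $g$ vanishes near the point, and $h=\pi^+$.

Put $\Lambda_j=\lambda\sum_ip_i\vartheta_j(\theta_i)$ and $\Lambda=\sum_j\Lambda_j$. The $(x,q)$-part of $\lambda\nabla\bar\kappa$ is $\sum_j\Lambda_j\nabla\pi_j$. Since $\Lambda\le\lambda$ and $\pi^+\ge0$,

$$
\Gamma\ge\mathcal S=\lambda\pi^+-\sum_j\Lambda_j\pi_j\ge a\mu\sum_j\Lambda_j(P_{\max}-P_j). \tag{12}
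$$

*The multiplier is large.* If $q=\Delta/(4\epsilon)$, then $h\ge3\tau-3Ka\mu>\tau$, which is excluded. Thus every normal vector to the $q$-interval at the point is nonpositive. The $q$-component of $\mathcal G\le\epsilon$ gives $-4\epsilon+4\epsilon\Lambda/\lambda_0\ge-\epsilon$. Hence

$$
a\Lambda\ge\tfrac{63}4\epsilon>15\epsilon. \tag{13}
$$

*A large multiplier prevents stationarity.* Let $W=aU\sum_j\Lambda_j\nabla P_j$. By Lemma 2(3), $\|W\|\ge0.3a\Lambda$. Some normal vector $n_x$ to the ball satisfies $\|W+n_x\|\le\epsilon$, and every such normal vector has $\langle n_x,x\rangle=\varrho_x\|n_x\|$. Lemma 2(2) and (12) give

$$
\langle W,x\rangle\ge-\Gamma-a\mu\Lambda(C_0+3)K .
$$

It follows that

$$
\|n_x\|\le\epsilon-\langle W,x\rangle/\varrho_x\le2\epsilon+0.1a\Lambda .
$$

Therefore $0.3a\Lambda\le3\epsilon+0.1a\Lambda$, which contradicts (13). ∎

### C.3 What an algorithm can learn

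For parts (a) and (b), let $g_i=g$, so that every agent *holds* every piece. In (b), an LL gradient query returns $(\varsigma/p_0)\nabla g$, where $\varsigma$ is a fresh Bernoulli$(p_0)$ coin and $p_0=\min\{1,M^2/\sigma_g^2\}$. This estimate is unbiased and has variance at most $\sigma_g^2$. In (a) and (c), gradients are exact and we set $\varsigma=1$.

For part (c), take two sets of agents $\mathcal V_1,\mathcal V_2$ at distance $D'\ge1$. Assign the current pieces of states $0,1,2,\dots$ alternately to the two sets, and assign all other pieces to $\mathcal V_1$. For $i\in\mathcal V_k$, let

$$
g_i=-\frac N{|\mathcal V_k|}\sum_{j\text{ held by }\mathcal V_k}\vartheta_j\pi_j .
$$

Set $g_i=0$ for all other agents. The average is $g$.

Process the queries in an order consistent with their dependencies, and treat the output as a final query. Consider the following experiment, which starts in state $0$.

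- At each query $(x,q,y)$, disclose $U^\top x$ and $O^\top y$.
- At a solver query, also disclose the vector $o_j$ of the current piece.
- Call an LL gradient query *effective* if its coin is $1$, its agent holds the current piece, and the current $o_j$ has been disclosed. At an effective query, increase the state by one. Then disclose the columns of $U$ and $O$ for all known coordinates and pieces.

Call a query *good* if all columns $U_c$ and $o_j$ undisclosed before it satisfy

$$
|\langle U_c,x\rangle|\le\mu/(10b^{3/2}),\qquad|\langle o_j,y\rangle|\le\varrho_y/4 .
$$

Stop the experiment at the first query that is not good, or when the state reaches $Q_0$.

**Good queries reveal nothing further.** On $\mathcal A$, the true answer to a good query is a function of the query, its coin and the disclosed data. Indeed, for undisclosed $o_j$,

$$
\|y-\varrho_yo_j\|\ge0.9\varrho_y-\varrho_y/3.6>\varrho_y/2 .
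$$

So only disclosed bumps matter near $y$, and they belong to known or current pieces. All values $\pi_j$ are determined by $U^\top x$ and $q$. By Lemma 3, the solver returns $0$ or the center of a known or current bump. Again by Lemma 3, a gradient needs a new column of $U$ only at an effective query, and that column is then disclosed.

In the experiment, answer all queries by these formulas, also outside $\mathcal A$, and stop if a step is undefined or exceeds the query budget. On $\mathcal A$, the experiment agrees with the real run until it stops.

**All queries are good with high probability.** Fix a column $U_c$. While it is undisclosed, the history depends on it only through its inner products with earlier queries. Its component orthogonal to those queries therefore remains conditionally Gaussian.

Let $e_1,e_2,\dots$ be the Gram–Schmidt vectors of the $x$-queries. Each $\langle U_c,e_k\rangle$ formed while $U_c$ is undisclosed has conditional second moment $1/d$. For every such query, $\langle U_c,x\rangle^2\le\varrho_x^2\sum_k\langle U_c,e_k\rangle^2$, with the sum over these vectors. The expected maximum of $\langle U_c,x\rangle^2$ over such queries is thus at most $\varrho_x^2(Q_{\max}+1)/d$. The same argument applies to each $o_j$, with radius $2\varrho_y$.

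The number of columns and the thresholds do not depend on $d$. By Markov's inequality and a union bound, for large $d$ there is probability at least $0.98$ that $\mathcal A$ holds and every query in the experiment is good. On this event, Lemmas 3 and 4 show that the output is not a solution unless the state reaches $Q_0$.

### C.4 Counting resources

**(a)** Each advance requires a solver call made in that state. Reaching $Q_0$ therefore requires $Q_0$ solver calls.

**(b)** Each advance requires a coin equal to $1$. With at most $Q_0/(10p_0)$ LL gradient queries, Markov's inequality bounds the probability of reaching $Q_0$ by $0.1$.

**(c)** Call the computation between two rounds a *phase*, and group the phases into epochs of $D'$ consecutive phases. We claim that, in a suitable processing order, the state advances at most once per epoch.

Suppose by symmetry that $\mathcal V_1$ holds the current piece at the start of an epoch whose last phase is $t_e$. First process, in time order, the agent–phase pairs $(i,t)$ with

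$$
\operatorname{dist}(i,\mathcal V_2)\le t_e-t .
$$

Within the epoch, this set is closed under dependencies. It contains every pair from $\mathcal V_2$ and none from $\mathcal V_1$, so it produces no advance.

Then process the remaining pairs in time order. None belongs to $\mathcal V_2$. After one advance, the current piece is held by $\mathcal V_2$, so no second advance occurs. This proves the claim.

Reaching $Q_0$ thus requires at least $D'(Q_0-1)\ge D'Q_0/2$ rounds. Two single agents at distance $D$ give the stated bound. Groups of at least $N/4$ agents give the variant with smooth local functions.

In each case, an algorithm with a smaller budget fails with probability at least $0.88$, jointly with $\mathcal A$. By averaging, it fails with probability greater than $1/2$ on some fixed $(U,O)\in\mathcal A$. Since $Q_0=\Omega(Q)$, Theorem 2 follows. ∎
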